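# Sharp Outlier Thresholds for Efficient Signal Recovery Via Denoisers and Second Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a signal in $\mathbb R^d$ from Gaussian measurements when an adversary replaces a fraction $\alpha$ of them and the prior is available only through its denoiser. The cost of efficient recovery jumps at two explicit constants, $\alpha_1\approx0.239$ and $\alpha_2\approx0.312$. Below $\alpha_1$, every prior allows polynomial time recovery from a number of measurements proportional to its entropy. Above $\alpha_1$, we prove unconditionally that any algorithm needs either $\Omega(d)$ measurements or a number of denoiser calls exponential in the entropy. Below $\alpha_2$, a polynomial time algorithm recovers every signal from $O(d)$ measurements, which passes the limit $\alpha_1$ of linear programming decoding. Above $\alpha_2$, low-degree polynomial methods need about $d^{3/2}$ measurements.

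**Keywords:** Compressed Sensing, Diffusion Priors, Robust Regression, Breakdown Point, Query Complexity

**AMS subject classifications:** 62F35, 68Q17, 94A12

## 1 Introduction

A high dimensional signal can be reconstructed from few linear measurements if enough is known about it in advance. This knowledge was traditionally a simple structure, such as sparsity or low rank. It is now often a learned distribution, which an algorithm can only use by calling a denoiser.

Measurements can also be grossly wrong. The standard remedy is to minimize the $\ell_1$ norm of the residual. For Gaussian measurements, this corrects any fraction of adversarial outliers below $0.239$ and fails above it [10]. Nonconvex losses tolerate fractions approaching $1/2$ [26], but that guarantee concerns a global minimizer which we do not know how to compute.

Two questions follow. How many outliers can be corrected efficiently when the prior is given by a denoiser? And is $0.239$ a property of the $\ell_1$ loss, or a limit on efficient algorithms in general? We show that it is a general limit when the number of measurements is much smaller than the dimension, and that it can be passed when the two are proportional.

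### 1.1 Summary of Contributions

We observe a matrix $A\in\mathbb R^{n\times d}$ with independent rows $a_i\sim N(0,I_d)$, together with
$$y=Ax^*+s+w,\qquad \|s\|_0\le\alpha n,\qquad \nu:=\|w\|_1/n. \tag{1}$$
The outliers $s$ and the noise $w$ are chosen by an adversary who sees $A$ and $x^*$. The *denoiser* of a probability measure $\pi$ on $\mathbb R^d$ is
$$D_\sigma(v)=\frac{\int x\,e^{-\|x-v\|^2/2\sigma^2}\,\pi(dx)}{\int e^{-\|x-v\|^2/2\sigma^2}\,\pi(dx)} .$$
Evaluating it is equivalent to evaluating the score of a diffusion model for $\pi$. An algorithm may query any pair $(v,\sigma)$. We say that $x^*$ has *entropy at most $H$ at radius $\rho$* if the ball of radius $\rho$ about $x^*$ has $\pi$-measure at least $e^{-H}$.

Throughout, $z$ is a standard Gaussian variable unless stated otherwise, and $\varphi$ is its density.

**Definition 1.** Let $t_1=\sqrt{2\log2}$ and $\alpha_1=\mathbb P(|z|>t_1)$. Let $\theta,t,b_1,b_2$ satisfy $b_1+b_2=p:=\theta-1/\theta$ and
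$$b_2\varphi(b_2)-b_1\varphi(b_1)=\varphi(1/\theta)/\theta-\theta\varphi(\theta), \tag{2a}$$
$$2\varphi(t)+\varphi(b_1)-\varphi(b_2)=\varphi(\theta)+\varphi(1/\theta), \tag{2b}$$
$$1+b_1b_2=2pt, \tag{2c}$$
with $1.28<\theta<1.30$, $\;1.03<t<1.04$ and $0.24<b_1<b_2<0.28$. Set
$$\mathcal O=\{b_1<|z|<b_2\}\cup\{|z|>t\},\qquad \alpha_2=\mathbb P(z\in\mathcal O).$$

Section 5 shows that a solution exists and gives $\alpha_2\approx0.312$. Our results are as follows.

| Outlier fraction | Measurements for efficient recovery | Result |
|---|---|---|
| $\alpha<\alpha_1$ | $O(H)$ suffice, for every prior | Theorem 1 |
| $\alpha>\alpha_1$ | $\Omega(d)$ are needed, unless $e^{\Omega(H)}$ queries are made | Theorem 2 |
| $\alpha<\alpha_2$ | $O(d)$ suffice, with no prior | Theorem 3 |
| $\alpha>\alpha_2$ | $\tilde\Omega(d^{3/2})$ are needed by low-degree methods | Theorem 4 |

### 1.2 Related Works

Decoding by $\ell_1$ minimization was analyzed by Candès and Tao [4], and its exact threshold $\alpha_1$ was found by Dwork, McSherry and Talwar [10]. The same fraction is tolerated for sparse vectors [15] and low rank matrices [27]. Efficient nonconvex methods such as hard thresholding are known to tolerate smaller fractions [2]. The sum-of-squares algorithms for list-decodable regression [14, 21] handle larger fractions, using a number of samples that is a large power of $d$. To our knowledge, $\alpha_1$ was the best known fraction for a polynomial time decoder with $O(d)$ measurements.

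Recovery through a denoiser was developed in [9, 19] using approximate message passing. Posterior sampling recovers a signal from an arbitrary prior at a rate given by its covering number [12], but can be intractable even when the score is known [11]. Efficient guarantees for diffusion priors in sparse recovery appear in [17]. For generative priors, the median-of-means estimator of [13] tolerates outliers, provided a nonconvex problem can be solved. We know of no earlier sharp outlier threshold for algorithms that access a prior through its denoiser.

Several of our tools come from earlier work:

- The convex program behind Algorithm 1 is a localized form of maximum entropy on the mean [22].
- Algorithm 2 follows the moment descent strategy of [18], with a response-weighted covariance matrix as in [20]. See also [6].
- Hiding a regression vector by matching conditional moments is the method of [7, 8]. The role of the first unmatched moment, and the low-degree calculation in Section 4, are from [5].
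- The concentration step in Lemma 3 is the argument of Bauerschmidt and Bodineau [1].

## 2 Recovery Algorithms

The first algorithm keeps a center $x$ and a radius $\delta\ge\|x-x^*\|$. For a probability measure $\mu$, write $x_\mu$ for its mean and set
$$\Psi(\mu)=\frac{\mathrm{KL}(\mu\|\pi)}{H}+\frac{\mathbb E_\mu\|X-x\|^2}{\delta^2}.$$
The function $\|y-Ax_\mu\|_1/n+\lambda\Psi(\mu)$ is convex in $\mu$ for every $\pi$. Write the $\ell_1$ norm as a maximum over $u\in[-1,1]^n$. By the Gibbs variational principle, the measure
$$\mu_u=\operatorname*{argmin}_\mu\Big\{-\tfrac1n\langle u,Ax_\mu\rangle+\lambda\Psi(\mu)\Big\}\quad\text{has mean}\quad D_{\delta/\sqrt{2H}}\Big(x+\frac{\delta^2}{2\lambda n}A^Tu\Big). \tag{3}$$
We can therefore alternate denoising with projected gradient steps in $u$.

> **Algorithm 1 (Localized Denoising).** Given $R,\rho,H$, set $\gamma=\alpha_1-\alpha$, $\Lambda=3\sqrt{n+d}$, $\Gamma=20\Lambda/\gamma$ and $T=\lceil9\Gamma^4\rceil$. Start with $x=0$ and $\delta=R$. While $\delta\ge100\rho/\gamma$:
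>
> 1. Set $\lambda=\gamma\delta/20$ and $u^1=0$. Let $\tilde y_i$ be the point nearest to $y_i$ in the interval $\langle a_i,x\rangle\pm\Lambda\delta$.
> 2. For $j=1,\dots,T$, let $x^j$ be the answer to the query in (3) with $u=u^j$. Let $u^{j+1}$ be the projection of $u^j+(\tilde y-Ax^j)/(3\Gamma^2\lambda\sqrt T)$ onto $[-1,1]^n$.
> 3. Replace $x$ by $\frac1T\sum_jx^j$ and $\delta$ by $\delta/2$.
>
> Return $x$.

The second algorithm uses no prior. It takes a first moment over the large residuals and a second moment over the small ones. Below $\alpha_2$, the adversary cannot remove the signal from both.

Let $\operatorname{med}(x)$ be a median of the numbers $|y_i-\langle a_i,x\rangle|$. Set
$$\kappa=(\alpha_2-\alpha)/2,\qquad k=\lceil(32/\kappa)^2\rceil,\qquad\beta=\sqrt{\kappa/(4k)},$$
and let $\eta>0$ be sufficiently small in terms of $\alpha$.

> **Algorithm 2 (Two Moment Descent).** For a point $x$, let $r=y-Ax$. For each $\delta=(1+\eta)^j\operatorname{med}(x)/2$ with $1\le(1+\eta)^j\le12$, form
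> $$g=\frac pn\sum_{|r_i|>\delta/\theta}\operatorname{sign}(r_i)\,a_i,\qquad Q=\frac1n\sum_{|r_i|\le\delta/\theta}(I-a_ia_i^T).$$
> The *children* of $x$ are the points $x+\beta\delta v$, where $v$ is $g/\|g\|$ (if $g\ne0$) or plus or minus one of the top $\min(k,d)$ unit eigenvectors of $Q$.
>
> Start with $x=0$. In each round, list $x$ and its descendants to depth $\lceil12/\beta^2\rceil$. Replace $x$ by the listed point with the smallest value of $\operatorname{med}$.

For fixed $\alpha$, a round forms and diagonalizes a constant number of $d\times d$ matrices. This constant is exponential in a power of $1/(\alpha_2-\alpha)$, and we have not optimized it.

## 3 Analysis of the Algorithms

We use the following standard tools from [25]:

- Gaussian concentration, symmetrization and contraction;
- bounds on the singular values of Gaussian matrices;
- uniform convergence over classes of finite VC dimension.

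The constants $c,C>0$ may change from line to line. They are absolute in Theorem 1 and Lemma 2, and may depend on $\alpha$ elsewhere.

### 3.1 Moment Matching Properties

The two thresholds are the corruption rates at which an adversary can erase one and two conditional moments.

**Definition 2.** A *channel* is a joint law of $(z,y)$ with $z\sim N(0,1)$. Its *rate* is $\mathbb P(y\ne z)$. It *matches one moment* if $\mathbb E[z\mid y]=0$. It *matches two moments* if also $\mathbb E[z^2\mid y]=1$.

Given $\alpha\in(\alpha_1,1/2)$, choose $t_0<t_1$ with $\mathbb P(|z|>t_0)<\alpha$. Since $\varphi(t_1)=\varphi(0)/2$, there is a finite $B>t_0$ with $\varphi(B)=2\varphi(t_0)-\varphi(0)$. Define an odd function $f$ as follows:

- $f(z)=z$ on $[0,t_0]$;
- on $(t_0,B]$, $f(z)$ is the negative solution of $\varphi(0)-\varphi(f(z))=\varphi(t_0)-\varphi(z)$;
- $f(z)=0$ on $(B,\infty)$.

The map $f$ carries the measure $|z|\varphi(z)\,dz$ on $(t_0,B]$ to the same measure on $[-t_0,0)$. These two intervals therefore cancel in $\mathbb E[zF(f(z))]$ for every bounded $F$. So do their mirror images, and so do the two tails. Thus $y=f(z)$ matches one moment and has rate less than $\alpha$.

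**Lemma 1.** *There is a channel of rate $\alpha_2$ that matches two moments.*

For the opposite direction we use three polynomials of mean zero: $1-z^2$, $pz$ and $-pz$. Let $M(z)$ be their maximum, and let $W(z)$ be their maximum minus their minimum. The polynomial $1-z^2$ is the largest when $|z|\le1/\theta$ and the smallest when $|z|\ge\theta$. Hence
$$W(z)=\begin{cases}1-z^2+p|z|,&|z|\le1/\theta,\\ 2p|z|,&1/\theta\le|z|\le\theta,\\ z^2-1+p|z|,&|z|\ge\theta.\end{cases}$$
Let $L\ge1$ be the common value in (2c). Then $\{W>L\}=\mathcal O$.

The function $M-W\mathbf 1_{\mathcal O}$ is the maximum of the three polynomials off $\mathcal O$ and their minimum on $\mathcal O$. Over the region where it equals $1-z^2$, its Gaussian integral vanishes by (2a). Over the remaining region, the integral vanishes by (2b). Consequently,
$$\psi:=M-(W-L)_+\qquad\text{satisfies}\qquad\mathbb E\,\psi(z)=L\alpha_2. \tag{4}$$

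### 3.2 Main Results

**Theorem 1.** *Let $\alpha<\alpha_1$, $\gamma=\alpha_1-\alpha$ and $H\ge1$, and let $\pi$ be any prior. Fix $x^*$ with $\|x^*\|\le R$ and entropy at most $H$ at radius $\rho$. Suppose that $n\ge CH/\gamma^2$, and that every query is answered with error at most $\rho/(3\sqrt{n+d})$.*

*With probability at least $1-3e^{-c\gamma^2n}$, for all $s,w$ in (1) with $\nu\le\rho$, Algorithm 1 returns $\hat x$ with*
$$\|\hat x-x^*\|\le100\rho/\gamma .$$
*It makes $O\big(\gamma^{-4}(n+d)^2\log(2+R/\rho)\big)$ queries.*

Suppose that $K$ balls of radius $\rho/2$ cover all but $\epsilon$ of the mass of $\pi$. Then a draw $x^*\sim\pi$ has entropy at most $\log(K/\epsilon)$ with probability at least $1-2\epsilon$. So Theorem 1 attains the covering number rate of [12]. It does require the denoiser to be accurate at the queried points, which is stronger than accuracy on average.

**Theorem 2.** *Let $\alpha_1<\alpha<1/2$, $\;C\le n\le cd$ and $C\log d\le H\le cd$. Consider any randomized algorithm, with unlimited computation, that makes at most $e^{cH}$ queries. Each query returns $D_\sigma(v)$ plus independent $N(0,e^{-H}I_d)$ noise.*

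*There are a prior $\pi$, uniform on $\lfloor e^H\rfloor$ points of norm at most $2$, and an adversary in (1) with $w=0$, such that for $x^*\sim\pi$,*
$$\mathbb P\big(\|\hat x-x^*\|\ge1/2\big)\ge0.9 .$$

The exponentially small noise models finite precision. The obstruction is computational: in these instances, $x^*$ is almost surely the only atom of $\pi$ that satisfies more than half of the equations.

**Theorem 3.** *Let $\alpha<\alpha_2$ and $n\ge Cd$. With probability at least $1-e^{-cn}$ over $A$, the following holds simultaneously for all $x^*,s,w$ in (1). After $j$ rounds, Algorithm 2 holds a point $x$ with*
$$\|x-x^*\|\le2^{-j}\|x^*\|+C\nu .$$

### 3.3 Proofs of Main Results

The proofs use three more lemmas, all established in Section 3.4. Define
$$\mathcal N(e)=\min_{|S|\le\alpha n}\frac1n\Big(\sum_{i\notin S}|\langle a_i,e\rangle|-\sum_{i\in S}|\langle a_i,e\rangle|\Big).$$

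**Lemma 2.** *In the setting of Theorem 1, with probability at least $1-e^{-c\gamma^2n}$, every $\mu$ with finite second moment and $\mathrm{KL}(\mu\|\pi)\le9H$ satisfies*
$$\mathcal N(x_\mu-x^*)\ge2\gamma\|x_\mu-x^*\|-\frac\gamma{80}\big(\mathbb E_\mu\|X-x^*\|^2\big)^{1/2}.$$

**Lemma 3.** *Let $x^*\sim N(0,I_d/d)$, $\;y_i=f(\langle a_i,x^*\rangle)$ and $n\le cd$. With probability at least $0.99$ over $(A,y)$, every unit vector $v$ and every $\tau\ge C$ satisfy*
$$\mathbb P\big(\langle v,x^*\rangle>\tau/\sqrt d\;\big|\;A,y\big)\le e^{-c\tau^2}.$$

**Lemma 4.** *If $n\ge Cd$, the following hold with probability at least $1-e^{-cn}$.*

1. $\|A^TA/n-I\|\le\eta$.
2. *For every unit vector $v$ and interval $J$, the fraction of indices with $\langle a_i,v\rangle\in J$ is within $\eta$ of $\mathbb P(z\in J)$.*
3. *For every set $S$, the matrix $\frac1n\sum_{i\in S}(I-a_ia_i^T)$ has fewer than $k$ eigenvalues above $\kappa/4$.*

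**Proof of Theorem 1.** Let $\mu^\circ$ be $\pi$ conditioned on the ball of radius $\rho$ about $x^*$, and let $x^\circ$ be its mean. We work on the event that Lemma 2 holds, $\|A\|\le\Lambda$, and $\|A(x^\circ-x^*)\|_1/n\le\rho$. Since $x^\circ$ is deterministic, this event has the stated probability.

It suffices to show that one pass through the loop preserves $\|x-x^*\|\le\delta$. During a pass, $5\rho\le\lambda$, $\;\Psi(\mu^\circ)\le5$ and $\|x^\circ-x\|\le2\delta$.

The clipping interval contains $\langle a_i,x^*\rangle$, so clipping does not increase the error in any measurement. With $\ell(x')=\|\tilde y-Ax'\|_1/n$, the triangle inequality gives
$$\ell(x')-\ell(x^*)\ge\mathcal N(x'-x^*)-2\rho\qquad\text{for all }x'. \tag{5}$$

We first bound the residuals. Fix $u\in[-1,1]^n$ and put $q=\|x_{\mu_u}-x\|/\delta$. Compare $\mu_u$ with $\mu^\circ$ in (3), using $\|A^Tu\|/n\le\Lambda$ and $\Lambda\delta=\Gamma\lambda$. This gives
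$$q^2\le\Psi(\mu_u)\le5+\Gamma(q+2),$$
so $q\le2\Gamma$. Hence every entry of $\tilde y-Ax^j$ has absolute value at most $3\Gamma^2\lambda$.

Projected online gradient ascent on $[-1,1]$, started at $0$ with gradients bounded by $G$ and step $1/(G\sqrt T)$, has regret at most $G\sqrt T$ [28]. Applying this in each coordinate yields
$$\ell\Big(\frac1T\sum_jx^j\Big)\le\frac1{nT}\sum_j\langle u^j,\tilde y-Ax^j\rangle+\lambda .$$
Replacing each $x^j$ by the exact mean of $\mu_{u^j}$ changes each side by at most $\rho$. Let $\bar\mu=\frac1T\sum_j\mu_{u^j}$. Convexity of $\Psi$ and the optimality in (3) give
$$\ell(x_{\bar\mu})+\lambda\Psi(\bar\mu)\le\ell(x^\circ)+\lambda\Psi(\mu^\circ)+\lambda+2\rho\le\ell(x^*)+6\lambda+3\rho .$$
The last bound also holds for $\mu^\circ$, and so by convexity for every $\mu$ on the segment from $\mu^\circ$ to $\bar\mu$. By (5), all these measures satisfy
$$\mathcal N(x_\mu-x^*)+\lambda\Psi(\mu)\le7\lambda .$$

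If such a measure has $\Psi(\mu)\le9$, then $\mathrm{KL}(\mu\|\pi)\le9H$ and $\mathbb E_\mu\|X-x^*\|^2\le16\delta^2$. Lemma 2 then gives
$$2\gamma\|x_\mu-x^*\|+\lambda\Psi(\mu)\le8\lambda. \tag{6}$$
In particular, $\Psi$ never equals $9$ on the segment. It is continuous there, being finite, convex and lower semicontinuous, and it starts at a value at most $5$. So (6) applies to $\bar\mu$, and $\|x_{\bar\mu}-x^*\|\le\delta/5$. The new center is within $\rho$ of $x_{\bar\mu}$, and hence within $\delta/2$ of $x^*$. ∎

**Proof of Theorem 2.** Draw the $K=\lfloor e^H\rfloor$ atoms independently from $N(0,I_d/d)$. By symmetry, we may take $x^*$ to be the first atom. We call the others *decoys*.

The adversary reports $y_i=f(\langle a_i,x^*\rangle)$ if this changes at most $\alpha n$ values, and otherwise does nothing. We analyze the run in which $f$ is always applied, and discard the event that the budget is exceeded. Set $\tau=\sqrt{H/200}$. With probability at least $0.99$, the budget is respected and $\|x^*\|^2\ge1-\tau/\sqrt d$.

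*The decoys cover every direction.* For a unit vector $v$, let
$$E_v=\{x:\ \|x\|^2\le1-\tau/\sqrt d,\ \ \langle v,x\rangle\ge\tau/\sqrt d\}.$$
The law $N\big(2\tau v/\sqrt d,\,(1-4\tau/\sqrt d)I_d/d\big)$ gives $E_v$ probability at least $1/2$, by Chebyshev's inequality. Its relative entropy with respect to $N(0,I_d/d)$ is at most $10\tau^2$. By data processing, a decoy lies in $E_v$ with probability at least $e^{-20\tau^2}/4\ge e^{-H/8}$.

The sets $E_v$ have VC dimension at most $d+1$, and $\sqrt{d/K}$ is much smaller than $e^{-H/8}$. So with probability at least $0.99$, every $E_v$ contains at least $e^{3H/4}$ decoys, and all atoms have norm at most $2$.

*Uncorrelated queries do not see the signal.* Suppose that a query $v$ satisfies
$$\langle v,x^*\rangle\le\tau\|v\|/\sqrt d. \tag{7}$$
Then every decoy in $E_{v/\|v\|}$ is at least as close to $v$ as $x^*$ is. (If $v=0$, use any direction.) For every $\sigma$, the weight of $x^*$ in $D_\sigma(v)$ is therefore at most $e^{-3H/4}$. Deleting $x^*$ from the prior moves $D_\sigma(v)$ by at most $4e^{-3H/4}$. This changes the law of the answer by at most $2e^{-H/4}$ in total variation.

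*All queries are uncorrelated.* Run the algorithm with the denoiser of the decoys alone. Its queries and its output then depend on $x^*$ only through $(A,y)$. By Lemma 3 and a union bound, they all satisfy (7) with probability at least $0.98$, provided the constant in the query budget $e^{cH}$ is small.

Couple this run with the real one, query by query. This loses at most another $0.01$ in probability. So with probability at least $0.95$, all the events above hold and the real output satisfies (7). In that case
$$\|\hat x-x^*\|^2\ge\|x^*\|^2-\tau^2/d\ge1/4 .$$
Averaging over the atoms gives a fixed prior with the stated properties. ∎

**Proof of Theorem 3.** We work on the event of Lemma 4. Fix any $x$ and let $e=x^*-x$. At most $n/100$ indices have $|w_i|>100\nu$. Also $\alpha<0.32$, $\;\mathbb P(|z|\le1/5)<0.16$ and $\mathbb P(|z|>3/2)<0.14$. Part 2 of Lemma 4 therefore gives
$$\tfrac15\|e\|-100\nu\le\operatorname{med}(x)\le\tfrac32\|e\|+100\nu. \tag{8}$$

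Suppose that $\|e\|>\nu/\eta^2$. We show that some child of $x$ is closer to $x^*$. By (8), one of the scales tried satisfies $\|e\|/(1+\eta)\le\delta\le\|e\|$. Fix this scale, and put $\hat e=e/\|e\|$ and $z_i=\langle a_i,\hat e\rangle$. Then
$$\langle g,\hat e\rangle+\hat e^TQ\hat e=\frac1n\sum_iq_i(z_i),$$
where $q_i(z)=1-z^2$ if $|r_i|\le\delta/\theta$, and $q_i(z)=p\operatorname{sign}(r_i)z$ otherwise.

We have $q_i(z_i)=M(z_i)\ge\psi(z_i)$ unless one of the following holds:
$$s_i\ne0,\qquad |w_i|>\nu/\eta,\qquad\text{or}\qquad\big||z_i|-1/\theta\big|\le2\eta .$$
There are at most $(\alpha+O(\eta))n$ such indices, and each of them still has $q_i(z_i)\ge M(z_i)-W(z_i)\ge\psi(z_i)-L$.

The function $\psi(z)+z^2$ is Lipschitz and is constant for $|z|\ge\theta$, so it has bounded variation. By parts 1 and 2 of Lemma 4, the average of the $\psi(z_i)$ is within $O(\eta)$ of $\mathbb E\psi(z)$. The implied constants here are absolute. From (4) we obtain
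$$\langle g,\hat e\rangle+\hat e^TQ\hat e\ge L(\alpha_2-\alpha)-O(\eta)\ge\kappa .$$

There are two cases.

- If $\langle g,\hat e\rangle\ge\kappa/2$, then $\|g\|\le p\|A\|/\sqrt n\le1$ shows that $g/\|g\|$ has inner product at least $\kappa/2\ge\beta$ with $\hat e$.
- Otherwise $\hat e^TQ\hat e\ge\kappa/2$. Since $Q\preceq I$, the projection of $\hat e$ onto the eigenvectors with eigenvalue above $\kappa/4$ has squared norm at least $\kappa/4$. There are fewer than $k$ of these eigenvectors.

In both cases, some direction $v$ used by the algorithm has $\langle v,\hat e\rangle\ge\beta$. The corresponding child satisfies
$$\|e-\beta\delta v\|^2\le\|e\|^2-2\beta^2\delta\|e\|+\beta^2\delta^2\le(1-\beta^2/2)\|e\|^2 .$$

It follows that the list made in a round contains a point with error at most $\max(\|e\|/15,\ \nu/\eta^2)$. Apply (8) to this point and to the selected point. The selected point has error at most $\|e\|/2+C\nu$, and induction on the rounds completes the proof. ∎

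### 3.4 Proofs of Supporting Lemmas

**Proof of Lemma 1.** Let $h(z)=(z,z^2-1)$. We set $y=z$ off $\mathcal O$, and must define $y$ on $\mathcal O$ so that $\mathbb E[h(z)\mid y]=0$.

*A cancellation criterion.* Take sets $I\subset\mathcal O^c$ and $O\subset\mathcal O$. Suppose there are fixed vectors $v_0,v_1$, a weight $\omega>0$ and a bounded function $\chi$ such that
$$h=\omega\,(v_0+\chi v_1)\ \text{ on }I,\qquad h=-\omega\,(v_0+\chi v_1)\ \text{ on }O.$$
Let $\mu_I$ and $\mu_O$ be the images under $\chi$ of the measure $\omega\varphi\,dz$ on $I$ and on $O$. Suppose that $\int F\,d\mu_I\le\int F\,d\mu_O$ for every convex $F$.

Strassen's theorem [24] states that two measures in this order admit a martingale coupling. Lifting that coupling gives a coupling of $\omega\varphi\,dy$ on $I$ with $\omega\varphi\,dz$ on $O$, under which $\chi(z)$ has conditional mean $\chi(y)$ given $y$. For $z\in O$, draw $y\in I$ from its conditional law in this coupling. Then for every bounded $F$,
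$$\mathbb E[h(z)F(y);\,z\in O]=-\int_I(v_0+\chi(y)v_1)F(y)\,\omega(y)\varphi(y)\,dy=-\mathbb E[h(z)F(y);\,z\in I].$$
It remains to partition the line, up to a null set, into three such pairs $(I,O)$.

In each pair below, the map $z\mapsto-1/z$ preserves $\chi$, and $\omega(z)=z^2\omega(-1/z)$. When $z\in O$ and $-1/z\in I$, the ratio of the densities of $\mu_O$ and $\mu_I$ at $\chi(z)$ is therefore
$$\varrho(z)=z^4\varphi(z)/\varphi(1/z).$$
With $l=2\log|z|$, we have $\log\varrho=2l-\sinh l$. This is concave for $l\ge0$ and vanishes at $0$. It is positive at $|z|=2$ and negative at $|z|=3$. So there is $z_0\in(2,3)$ with $\varrho>1$ for $1<|z|<z_0$, and $\varrho<1$ for $|z|>z_0$.

*The first two pairs.* Take
$$I=(1/\theta,t),\qquad O=(-\theta,-t)\cup(-b_2,-b_1),\qquad\omega=|z|,\qquad\chi=z-1/z,$$
so that $h=z\cdot(1,\chi)$. The measures $\mu_I,\mu_O$ have equal mass by (2b) and equal first moment by (2a).

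Put $t'=t-1/t$. The difference $\mu_O-\mu_I$ is nonnegative below $-t'$, since $\varrho>1$ on $(t,\theta)$. It is nonpositive on $(-t',t')$, where $\mu_O$ vanishes, and nonnegative above $t'$, where $\mu_I$ vanishes. A convex function minus its affine interpolant at $\pm t'$ has the same sign pattern, so the criterion holds. The second pair is the mirror image of the first.

*The third pair.* Take
$$I=\{|z|<1/\theta\}\setminus\mathcal O,\qquad O=\{|z|>\theta\},\qquad\omega=|1-z^2|,\qquad\chi=z/(1-z^2),$$
so that $h=(1-z^2)(\chi,-1)$. Both measures are symmetric, and their masses agree by (2a). For convex $F$, the function $F(\chi)+F(-\chi)$ is nondecreasing in $|\chi|$. It therefore suffices to show that
$$\Delta(r):=(\mu_I-\mu_O)\big([-\chi(r),\chi(r)]\big)\ge0\qquad\text{for }0\le r\le1/\theta .$$
On $[0,b_1]$, the function $\Delta$ increases from $0$, because $b_1<1/z_0$. On $[b_1,b_2]$,
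$$\Delta\ge2b_1\varphi(b_1)-2\varphi(1/b_2)/b_2>0.18-0.01>0 .$$
On $[b_2,1/\theta]$, it increases until $1/z_0$ and then decreases to $\Delta(1/\theta)=0$. So $\Delta\ge0$ throughout. ∎

**Proof of Lemma 2.** Let $\mathcal K$ consist of $0$ and the vectors $(x_\mu-x^*)/(\mathbb E_\mu\|X-x^*\|^2)^{1/2}$, for the measures $\mu$ in the statement. This set lies in the unit ball.

Let $U=(X-x^*)/\|X-x^*\|$, with $U=0$ when $X=x^*$. For $\zeta\sim N(0,I_d)$, the Cauchy–Schwarz and Donsker–Varadhan inequalities give
$$\sup_{e\in\mathcal K}\langle\zeta,e\rangle^2\le\sup_\mu\mathbb E_\mu\langle\zeta,U\rangle^2\le4\Big(9H+\log\mathbb E_\pi e^{\langle\zeta,U\rangle^2/4}\Big).$$
By Jensen's inequality, the logarithm has expectation at most $\frac12\log2$. Hence $\mathbb E\sup_{\mathcal K}|\langle\zeta,e\rangle|\le7\sqrt H$.

Put $F_e(a)=|\langle a,e\rangle|-2(|\langle a,e\rangle|-t_1\|e\|)_+$. Then
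$$\mathcal N(e)\ge\frac1n\sum_iF_e(a_i)-2\alpha t_1\|e\|,\qquad\mathbb EF_e(a_1)=2\alpha_1t_1\|e\|.$$
The identity uses the fact that $\{|z|>t_1\}$ carries half of $\mathbb E|z|$.

Each $F_e$ is a sum of three Lipschitz functions of the affine forms $\langle a,e\rangle$ and $\pm\langle a,e\rangle-t_1\|e\|$. By symmetrization and contraction,
$$\mathbb E\sup_{e\in\mathcal K}\Big|\frac1n\sum_iF_e(a_i)-\mathbb EF_e\Big|\le C\sqrt{H/n}.$$
This supremum is $n^{-1/2}$-Lipschitz in $A$, so it is at most $\gamma/80$ with probability at least $1-e^{-c\gamma^2n}$. The lemma follows from homogeneity and $t_1\ge1$. ∎

**Proof of Lemma 3.** Let $P_y$ be the law of a standard Gaussian variable given that $f$ maps it to $y$. It has mean zero. For $y\ne0$ it is supported in $[-B,B]$, and $P_0$ is the Gaussian law conditioned to lie outside $[-B,B]$.

Let $Z=Ax^*$ and $\Sigma=AA^T/d$, and write $\varphi_\Sigma$ for the density of $N(0,\Sigma)$. Given $A$, we have $Z\sim N(0,\Sigma)$. So the law of $Z$ given $(A,y)$ is proportional to
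$$\frac{\varphi_\Sigma(Z)}{\varphi_I(Z)}\prod_iP_{y_i}(dZ_i). \tag{9}$$
We show that this law is subgaussian about its mean, and that its mean has bounded norm.

*Concentration.* There is a constant $V\ge1$ such that, for all $y$ and all $\vartheta\in[0,1]$, the function
$$K_y(h)=\log\int e^{hz-\vartheta z^2/2}P_y(dz)$$
satisfies $0\le K_y''\le V$. For $y\ne0$, this follows from the bounded support. For $y=0$, the tilted law is a Gaussian of variance in $[1/2,1]$, conditioned on an event of probability at least $\mathbb P(|z|>\sqrt2B)$.

Take $\vartheta=1/(4V)$. Since $n\le cd$, we have $\|\Sigma^{-1}-I\|\le\vartheta/2$ with probability at least $0.995$. On this event, $J=(1+\vartheta)I-\Sigma^{-1}$ is positive definite and $J^{-1}\succeq2VI$. Up to an additive constant, the log-Laplace transform of (9) is
$$h\mapsto\log\mathbb E_{\zeta\sim N(0,J)}\exp\sum_iK_{y_i}(h_i+\zeta_i).$$
Its Hessian is the mean of $\operatorname{diag}(K_{y_i}'')$ plus the covariance of the vector $(K_{y_i}')_i$. Both are taken under the tilted law of $\zeta$, which is $V$-strongly log-concave. The first term is at most $VI$. The second is at most $V^{-1}\cdot V^2I$, by the Poincaré inequality for strongly log-concave measures. So (9) is subgaussian about its mean, with variance proxy $2V$.

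*The mean.* The normalizing constant of (9) is the density of $(A,y)$ relative to a reference law, under which the $y_i$ are independent copies of $f(z)$, independent of $A$. Change to that law and apply Cauchy–Schwarz:
$$\big(\mathbb E\|\mathbb E[Z\mid A,y]\|\big)^2\le\mathbb E\Big[\langle Z',Z''\rangle\frac{\mathbb E_A[\varphi_\Sigma(Z')\varphi_\Sigma(Z'')]}{\varphi_I(Z')\varphi_I(Z'')}\Big]. \tag{10}$$
Here the pairs $(Z_i',Z_i'')$ are independent copies of a pair $(z',z'')$. To generate this pair, draw $y$ distributed as $f(z)$, and then draw two independent samples from $P_y$.

Let $S$ be the $2\times2$ Gram matrix of two independent $N(0,I_d/d)$ vectors $x',x''$. Then
$$\mathbb E_A[\varphi_\Sigma(Z')\varphi_\Sigma(Z'')]=\mathbb E_S\prod_i\varphi_S(Z_i',Z_i'').$$
Indeed, both sides are densities of $(Ax',Ax'')$. They agree at every point, since both are continuous by dominated convergence. The right side of (10) is thus $n\,\mathbb E[G(S)F(S)^{n-1}]$, where
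$$F(S)=\mathbb E\frac{\varphi_S(z',z'')}{\varphi(z')\varphi(z'')},\qquad G(S)=\mathbb E\frac{z'z''\varphi_S(z',z'')}{\varphi(z')\varphi(z'')}.$$

The contribution of $y\ne0$ involves only bounded variables, and that of $y=0$ is a Gaussian integral over a fixed set. So $F$ and $G$ are smooth, and
$$F,\ |G|\le C\big((\det S)^{-1/2}+\operatorname{tr}S\big).$$
We have $d^2\det S\sim\chi_d^2\chi_{d-1}^2$, with independent factors, and $d\operatorname{tr}S\sim\chi^2_{2d}$. The $2n$-th moment of the bound above is therefore at most $C^n$.

Put $\epsilon=\|S-I\|$, so that $\mathbb P(\epsilon>r)\le Ce^{-cdr^2}$ for $r\le1/2$. By Cauchy–Schwarz, the event $\epsilon>1/2$ contributes at most $nC^ne^{-cd}\le C$ to (10).

For $\epsilon\le1/2$, use the coordinates $u=S_{11}-1$, $v=S_{22}-1$, $r=S_{12}$. Since each $P_y$ has mean zero, $G(u,v,0)$ vanishes whenever $u=0$ or $v=0$. Hence
$$G(u,v,0)=O(|uv|),\qquad\partial_rF(u,v,0)=\frac{G(u,v,0)}{(1+u)(1+v)}=O(|uv|).$$
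Also $F(u,0,0)=F(0,v,0)=1$. Let $\bar S$ be $S$ with $r$ replaced by $-r$. Taylor's theorem gives
$$F(S)=1+O(\epsilon^2),\qquad F(S)-F(\bar S)=O(\epsilon^3),$$
$$G(S)=O(\epsilon),\qquad G(S)+G(\bar S)=O(\epsilon^2).$$
The matrices $S$ and $\bar S$ have the same law. Averaging over the two bounds the remaining contribution to (10) by
$$Cn\,\mathbb E\big[(\epsilon^2+n\epsilon^4)e^{Cn\epsilon^2};\ \epsilon\le1/2\big]\le C\big(n/d+n^2/d^2\big).$$
By Markov's inequality, $\|\mathbb E[Z\mid A,y]\|\le C$ with probability at least $0.995$.

*Conclusion.* We have $x^*=A^T(AA^T)^{-1}Z+x^\perp$. Given $(A,y)$, the vector $x^\perp$ is independent of $Z$ and is a centered Gaussian with covariance at most $I_d/d$. Also $\sqrt d\,\|A^T(AA^T)^{-1}\|\le2$. So $\sqrt d\,\langle v,x^*\rangle$ is conditionally subgaussian, with mean and variance proxy bounded uniformly in $v$. ∎

**Proof of Lemma 4.** Parts 1 and 2 are standard. For a $d\times k$ matrix $U$ with orthonormal columns, let
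$$\Phi(U)=\frac1n\sum_i\big(\sqrt k-\|U^Ta_i\|\big)_+ .$$
Its mean is at most $\mathbb E|\chi_k^2-k|/\sqrt k\le\sqrt2$, and it is $n^{-1/2}$-Lipschitz in $A$. So $\Phi(U)\le2$ with probability at least $1-e^{-cn}$.

Under part 1, $\Phi$ is $2$-Lipschitz in $U$ for the Frobenius norm. A union bound over a $1$-net of size at most $(1+2\sqrt k)^{kd}$ gives $\Phi\le4$ everywhere. If part 3 failed, we could take $U$ to consist of $k$ eigenvectors with eigenvalue above $\kappa/4$. Then
$$\frac{k\kappa}4<\frac1n\sum_{i\in S}\big(k-\|U^Ta_i\|^2\big)\le2\sqrt k\,\Phi(U)\le8\sqrt k,$$
which contradicts the choice of $k$. ∎

## 4 Results for Specific Models

Theorem 2 concerns a prior that is known only through its denoiser. For explicit models we prove lower bounds against low-degree polynomials. Such bounds are a standard form of evidence for computational hardness [16], but they do not rule out every polynomial time algorithm.

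Under the *planted law* $\mathbb P$, we draw a unit vector $x^*$ from a prior and pass each $\langle a_i,x^*\rangle$ independently through a channel of rate less than $\alpha<1/2$. This is an instance of (1) with $w=0$, except with probability $e^{-cn}$. Under the *null law* $\mathbb Q$, the vector $y$ has the same distribution but is independent of $A$.

Recovery to error $0.01$ distinguishes these laws. To see this, normalize $\hat x$ and test whether $|y_i-\langle a_i,\hat x\rangle|\le0.1$ on $n$ fresh measurements. This event has probability above $1/2$ under $\mathbb P$ and below $0.08$ under $\mathbb Q$.

We say that *degree $D$ fails* if
$$|\mathbb E_{\mathbb P}P-\mathbb E_{\mathbb Q}P|=o\big(\sqrt{\operatorname{Var}_{\mathbb Q}P}\big),$$
uniformly over square integrable functions $P(A,y)$ that are polynomials of degree at most $D$ in $A$. Their dependence on $y$ is unrestricted.

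**Theorem 4.** *In each of the following cases, there is a channel of rate less than $\alpha$ for which degree $D$ fails.*

1. *Dense vectors: $\alpha>\alpha_2$, $x^*$ is uniform on the sphere, and $n=o\big((d/D)^{3/2}\big)$.*
2. *Sparse vectors: $\alpha>\alpha_1$, $x^*$ is the normalized indicator of a uniformly random set of size $m\le\sqrt d$, and $n=o\big((m/D)^2\big)$.*
3. *Rank one matrices: $\alpha>\alpha_1$, $x^*=uv^T$ for independent uniform unit vectors $u,v\in\mathbb R^m$, and $n=o\big((m/D)^2\big)$.*

**Proof.** Let $h_j$ be the orthonormal Hermite polynomials, and set $\lambda_j=\mathbb E\big[\mathbb E[h_j(z)\mid y]^2\big]\in[0,1]$. In case 1, use the channel of Lemma 1 and put $j_0=3$. In the other cases, use $f$ and put $j_0=2$. Then $\lambda_j=0$ for $1\le j<j_0$.

Expand $P$ in the Hermite basis in $A$. For unit vectors $x,x'$, we have $\mathbb E[h_j(\langle a,x\rangle)h_j(\langle a,x'\rangle)]=\langle x,x'\rangle^j$. By Cauchy–Schwarz, $|\mathbb E_{\mathbb P}P-\mathbb E_{\mathbb Q}P|^2/\operatorname{Var}_{\mathbb Q}P$ is at most the expectation of the terms of degrees $1$ to $D$ in
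$$\Big(1+\sum_{j\ge j_0}\lambda_j\langle x,x'\rangle^j\Big)^n,$$
where $x,x'$ are independent draws from the prior.

Suppose that $|\mathbb E\langle x,x'\rangle^l|\le\vartheta^l$ for all $l\le D$. There are at most $n^i2^l$ terms of degree $l$ with $i$ nonconstant factors, and they have $l\ge j_0i$. When $n\vartheta^{j_0}=o(1)$, the expectation is therefore at most
$$\sum_{i\ge1}n^i\sum_{l\ge j_0i}(2\vartheta)^l=O(n\vartheta^{j_0})=o(1).$$

For the sphere we may take $\vartheta=\sqrt{D/d}$. In case 3, the overlap is a product of two independent spherical overlaps, so we may take $\vartheta=D/m$.

In case 2, $m\langle x,x'\rangle$ is the size of the intersection of the two supports. Its $j$-th factorial moment is at most $(m^2/d)^j\le1$. Its $l$-th moment is then at most the number of partitions of an $l$-element set, which is at most $l^l$. So again we may take $\vartheta=D/m$. ∎

Case 1 matches the threshold of Theorem 3. Cases 2 and 3 show that, within this framework, the fraction $0.239$ attained in [15, 27] cannot be improved at comparable sample sizes. Beyond it, sparse recovery needs a number of measurements quadratic in the sparsity, and knowing that a matrix has rank one saves at most a factor of order $D^2$. A quadratic gap for sparse regression was previously known when the covariates can also be corrupted [3]. Here only the responses are changed.

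## 5 Numerical Results

We verify that the system (2) has a solution in the stated ranges. Write $E(z)=e^{-z^2/2}$, and let $\theta$ range over $[1.28,1.30]$, so that $p/2\in[0.249,0.266]$.

Since $\theta^4E(\theta)>E(1/\theta)$ on this range, differentiation shows that $E(1/\theta)/\theta-\theta E(\theta)$ increases and that $E(\theta)+E(1/\theta)$ decreases. Evaluating at the endpoints places these two quantities in $[0.0115,0.0139]$ and $[1.1734,1.1778]$, respectively. On $[0.24,0.28]$ we have
$$0.886\le(1-z^2)E(z)\le0.916,\qquad0.233\le zE(z)\le0.270 .$$

Hence (2a) determines $b_1,b_2\in(0.24,0.28)$ continuously in $\theta$, with $0.0125<b_2-b_1<0.0157$. Equation (2b) then determines $t\in(1.031,1.037)$ continuously. The difference between the two sides of (2c) changes sign:

| $\theta$ | $b_2-b_1$ | $t$ | $1+b_1b_2-2pt$ |
|---|---|---|---|
| 1.2800 | 0.0127 | 1.0316 | $+0.033$ |
| 1.2906 | 0.0141 | 1.0339 | $0.000$ |
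| 1.3000 | 0.0154 | 1.0359 | $-0.029$ |

A solution exists by the intermediate value theorem. The interval bounds alone give $0.309<\alpha_2<0.315$, and the middle row gives $\alpha_2\approx0.312$.

The value of $\alpha_2$ does not depend on which solution is chosen. For any channel, let $q_y$ be whichever of the three polynomials of Section 3.1 is largest at $y$. By (4),
$$\mathbb E\,q_y(z)\ge L\big(\alpha_2-\mathbb P(y\ne z)\big).$$
The left side is zero if the channel matches two moments. Together with Lemma 1, this shows that $\alpha_2$ is exactly the least rate of such a channel.

## 6 Conclusions

The constant $0.239$ is the exact outlier fraction up to which a denoiser can be used efficiently to reduce the number of Gaussian measurements, uniformly over priors. With a number of measurements proportional to the dimension, efficient decoding continues up to $0.312$.

The optimality of the first constant is unconditional in the query model, while that of the second is proved only against low-degree polynomials. It remains open whether Algorithm 2 can be made polynomial in $1/(\alpha_2-\alpha)$, and what can be tolerated by denoisers that are accurate only on average.
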